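\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\A}{\mathcal A}
\newcommand{\X}{\mathcal X}
\newcommand{\N}{\mathcal N}
\newcommand{\e}{\varepsilon}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\begin{document}
\title{\bf Boundary Feedback Kernels for the Heat Equation with a Temperature Dependent Coefficient: the Gevrey Threshold $5/4$ in $H^1$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how far the backstepping kernel of $u_t=u_{xx}+au$ extends to coefficients that depend on $u$. Suppose that $a(x,t,u)$ is continuous and of Gevrey order $5/4$ in $(t,u)$, uniformly in $x$. Then the Dirichlet and Neumann kernel problems have a unique continuous solution along every $H^1$ trajectory, and it depends continuously on time and the current state. Our main result is the converse: for a Neumann left end and a locally Lipschitz $a=a(u)$, the existence of such a kernel forces $a$ to be of Gevrey order $5/4$. For a Dirichlet left end we prove sharpness by an example. If $a=\exp(-u^{-p})$ for $u>0$ and $a=0$ otherwise, the kernel exists for $p\ge4$. For $0<p<4$ and a generic $H^1$ initial state, it exists on no interval $[0,T]$, whatever the control. In $H^\sigma$, $1/2<\sigma<3/2$, the threshold is $(2\sigma+3)/4$.
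\end{abstract}

\section{Introduction}

This paper is about the backstepping method for the boundary controlled equation
\begin{equation}\label{eq}
u_t=u_{xx}+a(x,t,u)\,u\quad\text{in }(0,1),
\end{equation}
which describes a rod whose rate of heat production depends on its temperature. The method seeks a kernel $k$ for which
\begin{equation}\label{trans}
w(x,t)=(Ku)(x,t)=u(x,t)+\int_0^xk(x,y,t)u(y,t)\,dy
\end{equation}
solves $w_t=w_{xx}-\lambda w$. Liu \cite{liu} treated $a=a(x)$, and Smyshlyaev and Krstic \cite{sk} treated $a=a(t)$. Jia \cite{jia} treated $a(x,t)$ analytic in $t$, using kernels of Colton \cite{col}. He ended by asking whether the kernel exists, and is unique, for $a(x,t,u(x,t))$. Colton's theorem does not apply there, because a controlled solution is in general not analytic in $t$. It need not even be differentiable in $t$ at the initial time or at the controlled end.

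In the linear case, analyticity has been relaxed to Gevrey conditions, with $2$ as the limiting order \cite{vtc,mk}. Kannai \cite{kan} had shown that it cannot simply be dropped. In the nonlinear case, Vazquez and Krstic \cite{vk} constructed transformations for nonlinearities given by spatial Volterra series, and \cite{kr} is a recent hyperbolic counterpart; see also the survey \cite{sur}. For pointwise nonlinearities, Guo and Littman \cite{gl} and Laurent and Rosier \cite{lr} solve the Cauchy problem in $x$ for data of Gevrey order $2$ in $t$. We know of no earlier necessary condition on a pointwise nonlinearity.

These works suggest a threshold at order $1$ or $2$. We show that it lies strictly between them and depends on the state space. In $H^1$, the space used in \cite{jia}, it is $5/4$. For an insulated left end the lower bound applies to each individual coefficient $a(u)$. It also applies to every locally bounded transformation that preserves the temperature at that end, whether or not it has the form \eqref{trans}.

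Section \ref{dir} constructs the kernel for the Dirichlet problem. Section \ref{neu} treats the Neumann problem and proves the converse. Section \ref{ex} gives the example, and Section \ref{rem} discusses what remains open.

Throughout, we fix $\lambda\in\R$ and $\sigma\in(1/2,3/2)$, and put
\[
\gamma=\frac{2\sigma-1}{4}\in(0,1/2).
\]
Thus $\gamma=1/4$ in $H^1$. We write $\Omega=\{0\le y\le x\le1\}$ and $\Gamma(x,t)=(4\pi t)^{-1/2}e^{-x^2/4t}$. A function is of \emph{Gevrey order $s$} if, on each compact set, its derivatives of every order $n$ are bounded by $C^{n+1}n!^s$. The letters $c,C$ denote positive constants. We use the maximum principle and interior parabolic estimates freely. We also use the standard cutoff functions whose $j$th derivatives are bounded by $(Cn)^j$ for $j$ up to a fixed multiple of $n$ \cite[Section 1.4]{hor}.

\section{Dirichlet Boundary Conditions}\label{dir}

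Consider \eqref{eq} with $u(0,t)=0$, in the state space $V=\{u\in H^\sigma(0,1):u(0)=0\}$. We extend coefficients evenly in $x$, and states by $v(-x)=\iota v(x)$ with $\iota=-1$. Everything in this section also holds for $\iota=1$ and $V=H^\sigma(0,1)$, which is the Neumann case.

Let $I$ be a compact time interval and let $q$ be real and continuous on $[0,1]\times I$. A \emph{solution} of $v_t=v_{xx}+qv$ is a continuous function on $[-1,1]\times I$, of parity $\iota$, that satisfies the equation in distributions in the interior. A \emph{trajectory} is a $u\in C(I;V)$ that is a solution for $q=a(x,t,u(x,t))$. Nothing is imposed at $x=1$, so the control is arbitrary.

With $b=q+\lambda$, the kernel problem of \cite{jia} is
\begin{equation}\label{kp}
k_{xx}-k_{yy}-k_t=b(y,t)k,\qquad k(x,0,t)=0,\qquad k(x,x,t)=\frac12\int_0^xb(y,t)\,dy.
\end{equation}
Extend $k$ in $y$ with parity $\iota$, and set $G(\xi,\eta,t)=k(\xi+\eta,\xi-\eta,t)$ for $\xi,\eta\ge0$, $\xi+\eta\le1$. The integrated form of the problem is
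\begin{equation}\label{K}
\begin{split}
G={}&\frac12\int_0^\xi b(y,t)\,dy+\frac\iota2\int_0^\eta b(y,t)\,dy\\
&+\int_0^\xi\!\!\int_0^\eta b(\xi'-\eta',t)\,G\,d\eta'd\xi'+\partial_t\int_0^\xi\!\!\int_0^\eta G\,d\eta'd\xi'.
\end{split}
\end{equation}
A \emph{kernel} for $q$ is a $k\in C(\Omega\times I)$ such that $G$ is continuous, the last double integral is $C^1$ in $t$, and \eqref{K} holds. A kernel of a trajectory $u$ is a kernel for $q=a(x,t,u)$.

To be used in a feedback law, the kernel should be determined by the current state. A \emph{kernel map} is a continuous map $(t,u)\mapsto k[t,u]$ from $\R\times V$ to $C(\Omega)$ such that $t\mapsto k[t,u(t)]$ is a kernel of $u$ for every trajectory $u$. The corresponding law is
\begin{equation}\label{fb}
u(1,t)=-\int_0^1k[t,u(t)](1,y)\,u(y,t)\,dy.
\end{equation}

\begin{theorem}\label{thD}
Let $a$ be continuous on $[0,1]\times\R^2$ and of Gevrey order $1+\gamma$ in $(t,u)$, uniformly in $x$. Then there is a kernel map, and every trajectory has exactly one kernel.
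\end{theorem}

The exponent comes from the following balance. A state in $H^\sigma$ changes by about $\e=\tau^\gamma$ in time $\tau$. Solving the kernel problem on that time scale amplifies errors by $e^{C/\tau}$. So $a$ should be within $\exp(-c\e^{-1/\gamma})$ of a function analytic in a strip of width $\e$, and this is Gevrey order $1+\gamma$. The proof rests on four lemmas.

\begin{lemma}\label{l1}
Let $k$ be a kernel for $q$, and let $v$ be a solution of $v_t=v_{xx}+qv$. Then $w=Kv$ is a solution of $w_t=w_{xx}-\lambda w$, and $(w,w_x)=(v,v_x)$ at $x=0$.
\end{lemma}

\begin{proof}
Let $k$ first be any smooth function of parity $\iota$ in $y$ with $k(0,0,t)=0$. Integration by parts, as in \cite{jia}, gives
\[
w_t-w_{xx}+\lambda w=\bigl(b-2G_\xi(x,0,t)\bigr)v+\int_0^x(G_t+bG-G_{\xi\eta})\,v\,dy.
\]
After reflection this holds across $x=0$, since $w$ satisfies the same boundary condition as $v$. By approximation, it holds in distributions whenever $G=\int_0^\xi\alpha+\iota\int_0^\eta\alpha+\int_0^\xi\!\int_0^\eta F$, with $\alpha,F,\alpha_t,F_t$ continuous and $F(\eta,\xi,t)=\iota F(\xi,\eta,t)$.

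By \eqref{K}, the time mollification $G^\e$ of a kernel has this form. For it, the right side is $(b-b^\e)v+\int_0^x(bG^\e-(bG)^\e)v\,dy$, which tends to zero locally uniformly. The last assertion holds because $w-v=o(x)$.
\end{proof}

We need a Gaussian bound. Put $E_L=e^{-(L-|x|)^2/4t}$. Let $v$ be continuous on $[-L,L]\times[0,T]$, $T\le1$, with $|v|\le B$, $|v(\cdot,0)|\le\e$ and $|v_t-v_{xx}|\le B(|v|+E_L)$. Then
\begin{equation}\label{gauss}
|v|\le C_B(\e+E_L).
\end{equation}
Indeed, $e^{(B+1)t}(\e+2Be^{\mu^2t-\mu L}\cosh\mu x)$ is a barrier for every $\mu\ge0$, and at a given point we choose $\mu=(L-|x|)/2t$. If $\e=0$, interior estimates also give $v_x=O(E_{L'})$ on $|x|\le L'$, for every $L'<L$.

The next proof follows the idea of Simon's local uniqueness theorem in inverse spectral theory \cite{sim}.

\begin{lemma}\label{l2}
Let $a$ be continuous and Lipschitz in $u$ on compact sets. Suppose that two trajectories on $[t_0,t_1]$ have kernels, and that they agree on $[0,L]$ at time $t_0$. Then the kernels agree for $x\le L$ at time $t_0$. In particular, a trajectory has at most one kernel.
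\end{lemma}

\begin{proof}
We may assume $t_0=0$, $t_1\le1$ and $L<1$. By \eqref{gauss}, the trajectories differ by $O(E_L)$, and hence so do their coefficients $q,\tilde q$. Let $v,\tilde v$ be solutions for $q,\tilde q$ with the same initial value $v^0\in C_c^\infty(0,1)$. Then $v-\tilde v=O(E_L)$, again by \eqref{gauss}.

By Lemma \ref{l1}, $W=e^{\lambda t}(Kv-\tilde K\tilde v)$ solves the heat equation, and its Cauchy data at $x=0$ are $O(e^{-L'^2/4t})$ for every $L'<L$. Also, $W$ differs by $O(E_L)$ from the solution on $\R$ with initial value $1_{[-1,1]}W(\cdot,0)$. Therefore
\[
\int_0^1e^{-x^2/4t}x^{(1-\iota)/2}W(x,0)\,dx=O(e^{-L'^2/4t})\qquad(t\to0^+,\ L'<L).
\]
If $g\in L^1(0,1)$ and $\int_0^1e^{-sr}g(r)\,dr=O(e^{-cs})$ as $s\to+\infty$, then $g=0$ a.e.\ on $(0,c)$ \cite[Appendix 2]{sim}. Thus $W(x,0)=\int_0^x(k-\tilde k)(x,y,0)v^0(y)\,dy$ vanishes for $x\le L$. Since $v^0$ is arbitrary, the lemma follows.
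\end{proof}

Colton's method of dominants uses power series in $t$. We enlarge this class by decaying exponentials. For $0<\tau\le1$, let $\A_\tau$ consist of the functions on $[0,\tau]$ of the form
\[
g=\sum_jc_je_{m_j,E_j},\qquad e_{m,E}(t)=(t/\tau)^me^{-Et},\qquad\sum_j|c_j|<\infty,
\]
where $c_j\in\mathbb C$, $m_j\ge0$ are integers and $E_j\ge0$. With $\|g\|_\tau=\inf\sum|c_j|$, this is a Banach algebra, being a quotient of an $\ell^1$ convolution algebra. Its elements extend holomorphically to $\{|t|<\tau,\ \re t>0\}$, where they are bounded by their norm. Restriction to a smaller $\tau$ does not increase the norm. The exponential series shows that $E\mapsto e_{m,E}$ is continuous. Let $\X_\tau=C([0,1];\A_\tau)$, with its norm also written $\|\cdot\|_\tau$.

\begin{lemma}\label{l3}
If $q$ is real and $\|q+\lambda\|_\tau\le B$, then $q$ has a kernel on $[0,\tau/4]$. The kernels constructed for two such coefficients satisfy
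\[
\sup|k-\tilde k|\le C_Be^{2/\tau}\|q-\tilde q\|_\tau.
\]
\end{lemma}

\begin{proof}
Let $\mathcal J(z)=\sum z^n/n!^2$ and $R(\rho)=\mathcal J(\rho\partial_t)$ for $\rho\ge0$. This operator acts continuously on holomorphic functions, and
\begin{equation}\label{riem}
R(\xi\eta)g=g+\partial_t\int_0^\xi\!\!\int_0^\eta R(\xi'\eta')g\,d\eta'd\xi'.
\end{equation}
Moreover,
\[
R(\rho)(t^me^{-Et})=e^{-Et}\sum_{i=0}^m\binom mi\rho^i\mathcal J^{(i)}(-\rho E)\,t^{m-i}.
\]
For $r>0$ we have $|\mathcal J^{(i)}(-r)|=r^{-i/2}|J_i(2\sqrt r)|\le1/i!$, where $J_i$ is the Bessel function. Since $\rho^i/i!\le\delta^ie^{\rho/\delta}$, the binomial theorem gives
\begin{equation}\label{R}
\|R(\rho)g\|_{\tau'-\delta}\le e^{\rho/\delta}\|g\|_{\tau'}\qquad(0<\delta<\tau'\le1).
\end{equation}
Between these spaces, $R(\rho)$ is strongly continuous in $\rho$. Define
\begin{align*}
G_0&=\frac12\int_0^\xi R((\xi-y)\eta)\,b(y)\,dy+\frac\iota2\int_0^\eta R(\xi(\eta-y))\,b(y)\,dy,\\
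G_{n+1}&=\int_0^\xi\!\!\int_0^\eta R\bigl((\xi-\xi')(\eta-\eta')\bigr)\bigl[b(\xi'-\eta')G_n(\xi',\eta')\bigr]\,d\eta'd\xi'.
\end{align*}
Using \eqref{R} with $\delta=\tau(\xi-\xi')/2$, we obtain by induction
\[
\|G_n(\xi,\eta)\|_{\tau(1-\xi/2)}\le Be^{2\eta/\tau}\frac{(B\xi\eta)^n}{n!^2}.
\]
So $G=\sum G_n$ is continuous for $0\le t\le\tau/4$. It has the required symmetry, and it satisfies \eqref{K} by \eqref{riem}. Each $G_n$ is $(n+1)$-linear in $b$, so the same estimate bounds the difference of two kernels.
\end{proof}

Fix a bounded linear extension $\mathcal E:V\to H^\sigma(\R)$ of parity $\iota$, and put
\begin{align*}
Su(x,t)&=\int_\R\Gamma(x-y,t)\,\mathcal Eu(y)\,dy,\\
Dg(x,t)&=\int_0^t\!\!\int_0^1\bigl[\Gamma(x-y,t-s)+\iota\Gamma(x+y,t-s)\bigr]g(y,s)\,dy\,ds.
\end{align*}
The operator $D$ maps bounded functions to $C([0,T];V)$, and $\|Dg(t)\|_V\le C_Tt^{1-\sigma/2}\sup|g|$.

\begin{lemma}\label{l4}
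We have $\|Su-u\|_\tau\le C\tau^\gamma\|u\|_V$, and the left side is $o(\tau^\gamma)$ for each fixed $u\in V$. Also, $\|Dg\|_\tau\le C\sqrt\tau\,\|g\|_\tau$ for $g\in\X_\tau$.
\end{lemma}

\begin{proof}
Since $1-e^{-Et}=t\int_0^Ee^{-E't}dE'$, we have $\|1-e^{-Et}\|_\tau\le\min(2,E\tau)$. Hence
\[
\|Su-u\|_\tau\le\int_\R\min(2,\tau\zeta^2)\,|\widehat{\mathcal Eu}(\zeta)|\,d\zeta\le C\tau^\gamma\|u\|_V
\]
by the Cauchy--Schwarz inequality. Any bounded range of $\zeta$ contributes $O(\tau)$, which gives the $o(\tau^\gamma)$ statement.

Next let $I_\zeta g=\int_0^te^{-\zeta^2(t-s)}g(s)\,ds$. Then
\[
I_\zeta e_{m,E}=\tau\int_0^1\theta^me_{m+1,\,\theta E+(1-\theta)\zeta^2}\,d\theta
\]
has norm at most $\tau/(m+1)$. Integration by parts shows that $(\zeta^2-E)I_\zeta e_{m,E}$ equals $e_{m,E}-(m/\tau)I_\zeta e_{m-1,E}$ if $m\ge1$, and $e_{0,E}-e_{0,\zeta^2}$ if $m=0$. Both have norm at most $2$. As $|\zeta^2-E|\ge(|\zeta|-\sqrt E)^2$, we get $\int_\R\|I_\zeta e_{m,E}\|_\tau\,d\zeta\le C\sqrt\tau$, uniformly in $m$ and $E$.

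Time convolution with $\Gamma(x,\cdot)$ equals $(2\pi)^{-1}\int e^{ix\zeta}I_\zeta\,d\zeta$. It therefore has norm at most $C\sqrt\tau$ on $\A_\tau$ and is strongly continuous in $x$. Integrating in $y$ finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thD}]
Uniqueness is Lemma \ref{l2}. Assume at first that $a$ has compact support in $(t,u)$.

\emph{Step 1: approximation of $a$.} Write $a=\int e^{i(\theta t+\omega u)}\hat a(x,\theta,\omega)\,d\theta\,d\omega$ and $r=|\theta|+|\omega|$. The Gevrey bounds give $|\hat a|\le C\exp(-4\alpha r^{1/(1+\gamma)})$ for some $\alpha>0$. Let $a_i$ be the same integral over $r\le i^{1+\gamma}$. It is real for real arguments. Put $\tau_j=2/(\alpha j)$, with $j$ so large that $\tau_j\le\min(1,\alpha j^{-\gamma})$.

Let $t_0$ and $u\in V$ be real, and let $\|v\|_{\tau_j}\le\alpha j^{-\gamma}$. For $r\le j^{1+\gamma}$, the Fourier exponential evaluated at $(t_0+t,u+v)$ has norm in $\X_{\tau_j}$ at most
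\[
\exp(\alpha rj^{-\gamma})\le\exp(\alpha r^{1/(1+\gamma)}).
\]
So the maps $(t_0,u,v)\mapsto a_i(x,t_0+t,u+v)\in\X_{\tau_j}$, $i\le j$, are bounded and Lipschitz, uniformly in $i$ and $j$. Those with $i=j$ and $i=j-1$ differ by at most $Ce^{-2\alpha j}$.

\emph{Step 2: the map $k$.} By Lemma \ref{l4}, each point of $V$ has a bounded neighborhood on which $\|Su-u\|_{\tau_j}\le\alpha j^{-\gamma}/2$ for all large $j$. Also $\sqrt{\tau_j}=o(j^{-\gamma})$. For large $j$ and $i\le j$, the contraction principle therefore solves
\[
U_i=Su+D\bigl[a_i(x,t_0+t,U_i)U_i\bigr]
\]
in the ball $\|U_i-u\|_{\tau_j}\le\alpha j^{-\gamma}$. The solution is real and, by uniqueness, independent of $j$. Up to the time shift $t_0$, it is a trajectory for $a_i$.

The coefficients $q_i=a_i(x,t_0+t,U_i)$ are uniformly bounded in $\X_{\tau_j}$ and Lipschitz in $(t_0,u)$, and $\|q_j-q_{j-1}\|_{\tau_j}\le Ce^{-2\alpha j}$. Let $k_i[t_0,u]$ be the value at $t=0$ of the kernel for $q_i$. By Lemma \ref{l3}, each $k_i$ is locally Lipschitz on $\R\times V$. Locally uniformly, for large $j$,
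\[
\sup_\Omega|k_j-k_{j-1}|\le Ce^{2/\tau_j}e^{-2\alpha j}=Ce^{-\alpha j}.
\]
Hence $k=\lim k_j$ exists and is continuous.

\emph{Step 3: $k_i$ is a kernel map for $a_i$.} Lemma \ref{l2} has two consequences. First, the kernel of $U_i$ at a small time $t$ is $k_i[t_0+t,U_i(t)]$. Second, the restriction of $k_i[t,u]$ to $x\le L$ depends on $u$ only through $u|_{[0,L]}$.

Let $u$ be any trajectory for $a_i$, and construct $U_i$ from $(t_0,u(t_0))$. Take $L<1$ and an even $\chi\in C_c^\infty(-1,1)$ equal to $1$ on $[-L,L]$. By \eqref{gauss}, the function $d(t)=\chi\,(u(t_0+t)-U_i(t))$ solves a heat equation with zero initial value and source $O(e^{-c/t})$. So $\|d(t)\|_V=o(t)$, and for $x\le L$,
\[
k_i[t_0+t,u(t_0+t)]=k_i[t_0+t,U_i(t)+d(t)]=k_i[t_0+t,U_i(t)]+o(t).
\]
Thus $k_i[t,u(t)]$ satisfies \eqref{K} at $t_0$ for $\xi+\eta<1$, with $\partial_t$ read as a right derivative. A continuous function with a continuous right derivative is $C^1$. So \eqref{K} holds for $\xi+\eta<1$. After integration in $t$, it extends by continuity to $\xi+\eta=1$.

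\emph{Step 4: the limit.} Let $u$ be a trajectory for $a$ on $I$. With $D$ started at $\min I$, solve
\[
u_i=u+D\bigl[a_i(x,t,u_i)u_i-a(x,t,u)u\bigr].
\]
The $a_i$ are uniformly bounded and uniformly Lipschitz in $u$, and they converge uniformly to $a$. By Gronwall's inequality, $u_i$ exists on $I$ and tends to $u$ uniformly, hence also in $C(I;V)$. It is a trajectory for $a_i$. Equation \eqref{K}, integrated in $t$, passes to the limit. So $k$ is a kernel map for $a$.

For general $a$, multiply by a cutoff of Gevrey order $1+\gamma$ that equals $1$ for $|t|,|u|\le n$. A trajectory starts from every state. So Lemma \ref{l2} shows that the resulting $k[t,u]$ is independent of $n$ once $n>|t|+\sup|u|$. This defines the kernel map.
\end{proof}

\section{Neumann Boundary Conditions}\label{neu}

We now consider \eqref{eq} with $u_x(0,t)=0$, so that $\iota=1$ and $V=H^\sigma(0,1)$. In \eqref{kp}, the condition $k(x,0,t)=0$ becomes $k_y(x,0,t)=0$. We keep the term $k_t$ and the normalization $k(0,0,t)=0$. They are not displayed in the Neumann problem of \cite{jia}, but the transformation needs both. Theorem \ref{thD} holds here with the same proof, and it has a converse.

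\begin{theorem}\label{thN}
Let $a=a(u)$ be locally Lipschitz on $\R$. The following are equivalent.
\begin{enumerate}
\item The function $a$ is of Gevrey order $1+\gamma$.
\item There is a kernel map.
\item For each constant state $u_*\in\R$ there are $\delta,M>0$ with the following property. For every trajectory $u$ on $[0,T]$, $T\le\delta$, with $\sup_t\|u(t)-u_*\|_V\le\delta$, there is a function $w$ on $[0,1)\times(0,T)$ such that
\[
w_t=w_{xx}-\lambda w,\qquad w_x(0,t)=0,\qquad w(0,t)=u(0,t),\qquad|w|\le M.
\]
\end{enumerate}
\end{theorem}

The work lies in deriving 1 from 3. We use solutions that are close to a self-similar profile on a time scale $\nu$. After rescaling, $\nu$ multiplies the nonlinearity. Richardson extrapolation to $\nu=0$ then isolates the part of $u(0,t)$ that is linear in $a$. This part is a convolution, which we invert.

Assume statement 3 and fix $u_*$. Let $f(u)=a(u)u$, and let $g$ be Lipschitz and compactly supported, with $g(y)=f(u_*+y)$ for $|y|\le1$. The profile is
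\[
\ell(z,s)=\log s+\phi(z/\sqrt s),\qquad\phi(\zeta)=2\int_0^\infty e^{-\xi^2}\,\frac{1-\cos\xi\zeta}{\xi}\,d\xi.
\]
The function $\phi$ is even and entire, and $\phi''+\zeta\phi'/2=1$. Hence $\ell_s=\ell_{zz}$ and
\begin{equation}\label{phi}
\phi(\zeta)=\frac{\zeta^2}2+O(\zeta^4),\qquad\zeta\phi'(\zeta)=\zeta^2\int_0^1e^{-\zeta^2(1-r^2)/4}\,dr.
\end{equation}
On $\R$, $\phi$ grows logarithmically, and its homogeneous $H^\sigma$ seminorm is finite because $\sigma>1/2$. Define
\[
\N_\e g(y)=\int_0^1\!\!\int_\R\Gamma(z,1-s)\,g\bigl(y+\e\ell(z,s)\bigr)\,dz\,ds.
\]
This is convolution with a probability measure.

For the extrapolation we use the nodes $t_j=1+j/n$, $1\le j\le n$. Lagrange's formula gives weights $c_j$ with
\begin{equation}\label{rich}
\sum_jc_jP(t_j)=P(0)\quad(\deg P<n),\qquad\sum_j|c_j|\le\frac{(4n)^{n-1}}{(n-1)!}\le(4e)^n.
\end{equation}

\begin{lemma}\label{l5}
There are $r_0,\kappa,\e_0,C>0$ with the following property. Let $1\le m\le n$, $0<r\le r_0$ and $A\ge1$. Suppose that $g\in W^{m,\infty}(-r,r)$, with $|g^{(j)}|\le A^jj!$ there for $1\le j\le m$. Suppose also that $0<\e\le\e_0$ and $\mu:=(\e/\kappa)^{1/\gamma}\le1/(2n)$. Then on every interval of length $\e$ in $\{|y|\le r-\sqrt\e\}$,
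\[
\N_\e g=h_1+h_2,\qquad|h_1^{(n)}|\le\mu^{-1}(Cn/\e)^n,\qquad|h_2|\le(CA\mu)^m.
\]
\end{lemma}

\begin{proof}
Write the interval as $[y+\e,y+2\e]$. Put $U=y+\e\ell$ and $Q=\{|z|\le\mu^{-1/2},\ 1\le s\le8\}$. Let $D_QF$ solve the heat equation on $\R$ with source $1_QF$ and zero data at $s=1$. Then $D_Q$ has norm at most $7$ on $C(Q)$. For $\nu\in[\mu,2\mu]$, solve
\[
v_\nu=\nu D_Q\,g(U+v_\nu).
\]
On $Q$ we have $|v_\nu|\le C\mu$ and $|\e\ell|\le C\e\log(1/\mu)$. So $U$ and $U+v_\nu$ take values in $(-r,r)$ if $\e_0$ is small. Thus
\[
u(x,t)=u_*+(U+v_\nu)(x/\sqrt\nu,\ 1+t/\nu),\qquad0\le t\le7\nu,
\]
is a trajectory. By scaling and the smoothing estimate for the source term,
\[
\|u(t)-u_*\|_V\le C(r_0+\e\mu^{-\gamma}+\mu^{1-\sigma/2})=C(r_0+\kappa+\mu^{1-\sigma/2}).
\]
We choose $r_0$ and $\kappa$, and then $\e_0$, so small that statement 3 applies.

In the variables $(z,s)$, the even extension of $w$ is a function $W$ with $|W|\le M$ and $W_s=W_{zz}-\lambda\nu W$ for $|z|<\sqrt n$, $1<s<8$. On a backward parabolic cylinder of radius $n^{-1/2}$, the interior estimate gives $|W_s|\le Cn\sup|W|$ at the center of the top. Applying it $j\le n$ times uses at most $\sqrt n$ in space and $1$ in time. Since $W(0,s)=u_*+y+\e\log s+v_\nu(0,s)$, we get
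\begin{equation}\label{der}
|\partial_s^jv_\nu(0,s)|\le C(Cn)^j\qquad(0\le j\le n,\ 2\le s<8).
\end{equation}

We claim that there is a polynomial $P$ of degree less than $m$, with coefficients in $C(Q)$, such that
\begin{equation}\label{poly}
P(0)=D_Qg(U),\qquad\|v_\nu/\nu-P(\nu)\|_\infty\le(CA\mu)^m\quad(\mu\le\nu\le2\mu).
\end{equation}
If $A\mu$ exceeds a fixed small constant, a constant polynomial works. Otherwise put $\tilde g(v)=\sum_{j<m}g^{(j)}(U)v^j/j!$. For complex $|v|\le1/(2A)$ we have $|\tilde g|\le C$ and $|\tilde g'|\le4A$. So $\tilde v_\nu=\nu D_Q\tilde g(\tilde v_\nu)$ is solved by contraction for complex $|\nu|\le c/A$. The quotient $\tilde v_\nu/\nu$ is holomorphic and bounded by $C$ in this disc. Its Taylor polynomial $P$ of degree $m-1$ approximates it within $(CA\mu)^m$ on $[\mu,2\mu]$. Taylor's formula for $g$ also gives
\[
\|v_\nu-\tilde v_\nu\|_\infty\le7\nu\bigl(4A\|v_\nu-\tilde v_\nu\|_\infty+(CA\mu)^m\bigr).
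\]
Absorbing the first term on the right proves \eqref{poly}.

Apply \eqref{rich} with $m$ nodes and $\nu=t_j\mu$. It gives
\[
D_Qg(U)=\sum_jc_j\frac{v_{t_j\mu}}{t_j\mu}+O\bigl((CA\mu)^m\bigr).
\]
Now let $Y$ be the Duhamel solution of $Y_s=Y_{zz}+g(U)$ on all of $\R\times(0,8)$, with zero data at $s=0$. The difference $Y-D_Qg(U)$ is bounded by $C$ and solves the heat equation in $Q$, so it also satisfies the bounds \eqref{der}. Self-similarity gives
\[
Y(0,s)=s\,\N_\e g(y+\e\log s).
\]
This function is therefore $H(s)+O((CA\mu)^m)$, where $|H^{(j)}|\le C^m\mu^{-1}(Cn)^j$ for $j\le n$ on $[2,8)$. Define $h_1(y+\e\log s)=H(s)/s$ for $e\le s\le e^2$. Its bound follows by using $n$ times the identity
\[
s\partial_s(s^{j-1}H^{(j)})=(j-1)s^{j-1}H^{(j)}+s^jH^{(j+1)}.\qedhere
\]
\end{proof}

The next lemma inverts $\N_\e$ locally. It follows the usual parametrix argument for analytic hypoellipticity.

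\begin{lemma}\label{l6}
There is an absolute constant $C$ such that, for $n\ge1$, $\e>0$ and $F$ with all derivatives in $L^2(\R)$,
\[
|F^{(n)}(y)|\le Cn^2\max_{0\le j\le2}\ \sup_{|y'-y|\le2\e}\e^j|(\N_\e F)^{(n+j)}(y')|+\e^{-1/2}(Cn/\e)^n\|F\|_{L^2}.
\]
\end{lemma}

\begin{proof}
By scaling, take $\e=1$. Substituting $s=e^{-\theta}$ and $z=\sqrt s\,\zeta$, we find that $\N_1$ has the Fourier multiplier
\[
\mathfrak m(\Lambda)=2\int_0^\infty\!\!\int_0^\infty\Gamma(\zeta,e^\theta-1)\,e^{-\theta}e^{i\Lambda(\phi(\zeta)-\theta)}\,d\zeta\,d\theta.
\]
By \eqref{phi}, $\zeta\phi'(\zeta)$ is positive for $\zeta>0$ and asymptotic to $\zeta^2$ at $0$. It tends to $2$ at infinity in $|\arg\zeta|\le\pi/8$. So $\re(\zeta\phi')\ge c\min(1,|\zeta|^2)$ in a narrow sector. Integrating along arcs gives $\im\phi(\zeta)\ge c\arg\zeta\,\min(1,|\zeta|^2)$ for small $\arg\zeta\ge0$.

Let $\Lambda>0$ and fix a small $\alpha>0$. Move $\zeta$ to the ray $\arg\zeta=\alpha$, and then move $\theta$ to the curve $\im\theta=-\alpha\min(1,\re\theta)$. During these deformations the last exponential has modulus at most $1$. Also $\arg(e^\theta-1)=O(\alpha)$, so $\int|\Gamma(\zeta,e^\theta-1)|\,|d\zeta|\le C$. This justifies them. On the new contours,
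\[
\im(\phi(\zeta)-\theta)\ge c\min(1,|\zeta|^2+|\theta|).
\]
Hence $\mathfrak m=\mathfrak m_0+O(e^{-c\Lambda})$, where $\mathfrak m_0$ is the part with $|\zeta|\le1$ and $\re\theta\le1$.

The function $\mathfrak m_0$ is entire. For $\Lambda$ in a narrow sector $|\arg\Lambda|\le\alpha'$, the last exponential in $\mathfrak m_0$ is bounded by $e^{-c|\Lambda|(|\zeta|^2+|\theta|)}$. Rescale $\theta$ and $\zeta^2$ by $|\Lambda|$, use dominated convergence, and evaluate the Gaussian integral in $\zeta$. Uniformly as $|\Lambda|\to\infty$ in the sector,
\[
\Lambda\mathfrak m_0(\Lambda)\longrightarrow\int_0^{(1-i\alpha)\infty}\frac{e^{-i\theta}\,d\theta}{\sqrt{1-2i\theta}}=ie^{-1/2}\int_1^{-i\infty}e^{r^2/2}\,dr.
\]
The real part of this limit is $\sqrt{\pi/(2e)}\ne0$. So $1/\mathfrak m_0$ is holomorphic and $O(|\Lambda|)$ in the sector for $|\Lambda|\ge\Lambda_0$.

Let $T$ be the real distribution with $\hat T=1/\mathfrak m_0$ on $(\Lambda_0,\infty)$ and $\hat T=0$ on $[-\Lambda_0,\Lambda_0]$. Then $T\in H^{-2}(\R)$ and $1-\hat T\mathfrak m=O(e^{-c|\Lambda|})$. Consequently,
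\[
\sup|(F-T*\N_1F)^{(n)}|\le(Cn)^n\|F\|_{L^2}.
\]
In the inversion integral for $T(y)$, rotate to the ray $\Lambda_0+e^{\pm i\alpha'}\R_+$, according to the sign of $y$. This gives $|T^{(j)}(y)|\le C^{j+1}j!/|y|$ for $|y|\ge1$.

Take $\chi$ supported in $(-2,2)$, equal to $1$ near $[-1,1]$, with $|\chi^{(j)}|\le(Cn)^j$ for $j\le n+2$. Then $\|((1-\chi)T)^{(n)}\|_{L^2}\le(Cn)^n$, so $(1-\chi)T$ contributes to the last term of the claimed bound. Since $T\in H^{-2}$, the part $\chi T$ contributes the first term.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thN}]
Theorem \ref{thD} gives $1\Rightarrow2$. A kernel map is bounded near $(0,u_*)$, so Lemma \ref{l1} gives $2\Rightarrow3$. Assume 3.

For $m=1,2,4,\dots$ we construct $r_m\in[r_0/2,r_0]$ and $A_m\ge1$ such that $g\in W^{m,\infty}(-r_m,r_m)$ and $|g^{(j)}|\le A_m^jj!$ there for $1\le j\le m$. For $m=1$ this is the Lipschitz bound, with $r_1=r_0$. Suppose that it holds for $m$. Define $\beta\in(0,1)$ by $(1-\beta)/\gamma=2+3\beta$, which is possible because $\gamma<1/2$. Fix an integer $N\ge10/\beta$ and put $n=Nm$. All constants below are independent of $m$.

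Take a probability density $\psi^0\in C_c^\infty(0,1/2)$ with $\|(\psi^0)^{(j)}\|_{L^1}\le(Cn)^j$ for $j\le3n$. A subscript $\rho$ on a mollifier denotes the dilation $\rho^{-1}\psi(\cdot/\rho)$. With the weights \eqref{rich}, the function $\psi=\sum_jc_j\psi^0_{t_j}$ has integral $1$, and its moments of orders $1,\dots,n-1$ vanish. So $\psi_{1/2}-\psi=\Psi^{(n)}$ with $\Psi\in C_c^\infty(0,1)$, and
\[
\|\Psi^{(j)}\|_{L^1}\le C^nn^{j-n}\qquad(0\le j\le3n).
\]
For $j<n$ this follows by repeated integration, since $1/(n-j)!\le e^nn^{j-n}$.

For $P\ge P_0$, where $P_0$ is a large constant, set
\[
\omega=n^{1+\gamma}P,\qquad\rho=n/\omega,\qquad\e=n^{-\gamma}P^{\beta-1}.
\]
Then $\rho\le\e$, $\e\omega=nP^\beta$ and $\mu=\kappa^{-1/\gamma}n^{-1}P^{-2-3\beta}$. Thus Lemma \ref{l5} applies if $P_0$ is large. Put $r_{2m}=r_m-2m^{-\gamma/2}P_0^{(\beta-1)/2}$. For large $P_0$, these decrements sum to less than $r_0/2$.

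Let $i\le2m$ and $\Theta=\rho^n(\Psi_\rho)^{(i)}$. It is supported in $(0,\e)$, and $\|\Theta^{(j)}\|_{L^1}\le C^n\omega^{i+j-n}$ for $j\le n+2$. Apply Lemma \ref{l6} to $F=g*\Theta$. In $\N_\e F=(\N_\e g)*\Theta$ use Lemma \ref{l5}, placing $n$ derivatives on $h_1$ and none on $h_2$. For $|y|\le r_{2m}$ we obtain
\begin{align*}
\bigl|\bigl(g*(\psi_{\rho/2}-\psi_\rho)\bigr)^{(i)}(y)\bigr|
&\le C^n\omega^i(\e\omega)^2\Bigl[\mu^{-1}\Bigl(\frac n{\e\omega}\Bigr)^n+(A_m\mu)^m\Bigr]\\
&\le C^mm^{(1+\gamma)i}\Bigl[P^{2m+7-\beta n}+(A_m/m)^mP^{2\beta-3\beta m}\Bigr]\\
&\le C^mm^{(1+\gamma)i}(1+A_m/m)^mP^{-\beta}.
\end{align*}
At $P=P_0$ we also have $|(g*\psi_\rho)^{(i)}|\le C^mm^{(1+\gamma)i}$. Sum over $P=2^lP_0$, $l\ge0$. Since $g*\psi_\rho\to g$ as $\rho\to0$, the function $g$ is $C^{2m}$ on $[-r_{2m},r_{2m}]$, and there
\[
|g^{(i)}|\le C^mm^{(1+\gamma)i}(1+A_m/m)^m\qquad(i\le2m).
\]
Using this for $m<i\le2m$, we may take
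\[
A_{2m}=\max\{A_m,\ Cm^\gamma(1+A_m/m)\}.
\]
As $m^{\gamma-1}\to0$, this recursion gives $A_m\le C'm^\gamma$. Hence $|g^{(j)}|\le(C''j^\gamma)^jj!$ on $(-r_0/2,r_0/2)$ for all $j\ge1$.

Since $u_*$ was arbitrary, $f$ is of Gevrey order $1+\gamma$ on $\R$. So is $a(u)=\int_0^1f'(\theta u)\,d\theta$.
\end{proof}

\section{An Example}\label{ex}

For $p>0$, consider the smooth bounded coefficient
\begin{equation}\label{ap}
a(u)=\exp(-u^{-p})\quad(u>0),\qquad a(u)=0\quad(u\le0).
\end{equation}
For $p=1$ it is the Arrhenius factor. This family shows that Theorem \ref{thD} is sharp in the Dirichlet case too, and that the kernel itself can fail to exist.

\begin{theorem}\label{thE}
For either boundary condition, \eqref{ap} has a kernel map if and only if $p\ge1/\gamma$. In the Dirichlet case with $p<1/\gamma$, there is a dense $G_\delta$ set of $u^0\in V$ such that no trajectory on any interval $[0,T]$, $T>0$, with initial state $u^0$ has a kernel.
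\end{theorem}

\begin{proof}
By Cauchy's estimates, $a$ is of Gevrey order $1+1/p$. So Theorem \ref{thD} covers $p\ge1/\gamma$. Let $p<1/\gamma$. A function of order $1+\gamma$ that is flat at $0$ is $O(\exp(-cu^{-1/\gamma}))$, by Taylor's formula. So $a$ is not of that order, and Theorem \ref{thN} settles the Neumann case. It remains to prove the last assertion.

\emph{Step 1: reduction.} Let $\mathcal F_N$ be the set of $u^0\in V$ for which there are
\begin{itemize}
\item a continuous solution $u$ of \eqref{eq} on $[0,1)\times[0,1/N)$, with $u(0,t)=0$, initial value $u^0$ and $|u|\le N$;
\item an odd solution $W$ of the heat equation on $(-1,1)\times(0,1/N)$, with $|W|\le N$ and $W_x(0,t)=u_x(0,t)$.
\end{itemize}
Parabolic compactness shows that $\mathcal F_N$ is closed. If a trajectory has a kernel, its initial state lies in some $\mathcal F_N$. Indeed, Lemma \ref{l1} gives $w$. Lemmas \ref{l3} and \ref{l1}, with $q=-\lambda$ and target parameter $0$, then turn $w$ into $W$. By Baire's theorem, it suffices to show that $\mathcal F_N$ has empty interior.

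Suppose that it has an interior point. States vanishing near $0$ are dense in $V$, so some interior point $\bar u$ vanishes on an interval $[0,4d]$, $4d<1$. Take $\chi\in C_c^\infty(0,4d)$ with $0\le\chi\le1$ and $\chi=1$ on $[d/2,3d]$. Fix $\gamma'\in(\gamma,1/p)$. For a large integer $n$, put $\e=n^{-\gamma'}$ and
\[
u^0=\bar u+\e\chi(x)\bigl(\sqrt2\,e^{-n(x-d)^2/4}-1\bigr).
\]
The perturbation has norm $O(\e n^\gamma)\to0$, so $u^0\in\mathcal F_N$ for large $n$. Let $u,W$ be the associated functions.

\emph{Step 2: the positive bump dies out.} By \eqref{gauss}, $|u|\le C\e$ on $[0,3d]\times[0,2/n]$. Put $z=\sqrt n(x-d)$, $s=1+nt$ and $U=u/\e$. Then $U_s-U_{zz}=n^{-1}a(\e U)U$. Hence
\[
U\longrightarrow\sqrt{2/s}\,e^{-z^2/4s}-1
\]
locally uniformly on $\R\times[1,3]$, and with all derivatives near $(0,2)$. The same argument centered at $2d$ gives $u(2d,t)/\e\to-1$. Applying \eqref{gauss} to $u(d+x,t)-u(d-x,t)$ gives $U_z(0,s)=O(e^{-cn})$.

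The limit of $U$ is negative when $|z|\ge2$ or $s>2$. By the maximum principle, $u\le0$ on the part of $[0,2d]\times[0,2/n]$ where $|z|\ge2$. Fix a small $\delta>0$, and put $s_*=2+\delta$ and $t_*=(1+\delta)/n$. For large $n$, we have $u\le0$ on $[0,2d]\times[t_*,2/n]$. There $u$ solves the heat equation and has the Cauchy data of $W$. Analyticity in $x$ and continuity in $t$ give
\begin{equation}\label{same}
u(\cdot,t_*)=W(\cdot,t_*)\quad\text{on }(0,2d).
\end{equation}

\emph{Step 3: an upper bound.} Let $v$ be the Duhamel solution of the heat equation on $\R$ with zero initial value and source $a(u)u\,1_{|z|\le2}$. Then $W-(u-v)$ is a bounded solution of the heat equation in $(0,2d)\times(0,2/n)$. By \eqref{same}, it equals $v$ at time $t_*$.

Apply the interior gradient estimate $n$ times, with radius $d/(4n)$. Use it on $W-(u-v)$ for $|x-d|\le d/2$. Elsewhere use it on $v$ itself, which is $O(e^{-|x|})$. We obtain $\|\partial_x^nv(\cdot,t_*)\|_{L^1(\R)}\le(Cn)^n$, with $C$ independent of $n$ and $\delta$. So, for a constant $B$ independent of $n$ and $\delta$,
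\begin{equation}\label{up}
|\hat v(Bn,t_*)|\le e^{-n}.
\end{equation}

\emph{Step 4: a lower bound.} Put $\Xi=B\sqrt n$ and $f(u)=a(u)u$. Duhamel's formula gives
\begin{equation}\label{duh}
\re\bigl(e^{iBnd}\hat v(Bn,t_*)\bigr)=n^{-3/2}\int_1^{s_*}\!\!\int_{-2}^2e^{-\Xi^2(s_*-s)}f(\e U)\cos(\Xi z)\,dz\,ds.
\end{equation}
Near $(0,2)$, solve $U(z,s)=r$ as $s=\Sigma(z,r)$. These functions converge smoothly to a limit of the form $2-4r-z^2/2+O(r^2+z^4)$. So on a fixed small rectangle $|z|\le z_1$, $0\le r\le r_1$, for large $n$,
\[
3\le-\Sigma_r\le5,\qquad\tfrac12\le-\Sigma_{zz}\le2,\qquad\Sigma_z(0,r)=O(e^{-cn}).
\]
The points with $U>0$ not covered by these coordinates have $s\le2-\delta_1$, for a fixed $\delta_1>0$. They contribute $O(e^{-\delta_1\Xi^2})$ to \eqref{duh}.

In the rest of the integral, $f(\e r)$ is multiplied by
\[
\int_{-z_1}^{z_1}e^{-\Xi^2(s_*-\Sigma)}|\Sigma_r|\cos(\Xi z)\,dz.
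\]
Substitute $z=\zeta/\Xi$ and use dominated convergence. Uniformly in $r$, this factor equals
\[
\Xi^{-1}e^{-\Xi^2(s_*-\Sigma(0,r))}\Bigl(|\Sigma_r(0,r)|\int_\R e^{\Sigma_{zz}(0,r)\zeta^2/2}\cos\zeta\,d\zeta+o(1)\Bigr).
\]
The Fourier transform of a Gaussian is positive, so the bracket is bounded below by a positive constant. Since $f\ge0$, we may keep only $\delta\le r\le2\delta$. There $s_*-\Sigma(0,r)\le12\delta$, and $f(\e r)=e^{-o(n)}$ because $p\gamma'<1$. Thus
\[
|\hat v(Bn,t_*)|\ge e^{-12\delta B^2n-o(n)}-Ce^{-\delta_1B^2n}.
\]
If $12\delta<\min(r_1,\delta_1,B^{-2})$, this contradicts \eqref{up} for large $n$.
\end{proof}

\section{Remarks}\label{rem}

Our theorems concern the kernel. If a trajectory on $[0,T]$ obeys \eqref{fb}, then $w=Ku$ solves the target equation with $w(1,t)=0$. The usual Volterra estimate then gives $\|u(t)\|_{L^2}\le Me^{-\lambda t}\|u(0)\|_{L^2}$, where $M$ depends only on $\sup|k|$ along the trajectory. We have not proved that the closed loop is well posed. Global stabilization cannot hold for all coefficients in Theorem \ref{thD}, since some of them cause blow-up that no control prevents; compare \cite{fz}. In the other direction, our lower bounds exclude an exact transformation. They do not exclude local stabilization by other feedback laws.

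Two questions remain. For the Dirichlet condition we proved sharpness by an example, and we do not know whether Gevrey order $1+\gamma$ is necessary for each individual $a(u)$. Also, the obstruction uses states that are small in $H^\sigma$ but large in stronger norms. We make no claim for $\sigma\ge3/2$.

\begin{thebibliography}{99}
\bibitem{col} D. Colton, The solution of initial-boundary value problems for parabolic equations by the method of integral operators, \emph{J. Differential Equations} 26 (1977), 181--190.
\bibitem{fz} E. Fern\'andez-Cara and E. Zuazua, Null and approximate controllability for weakly blowing up semilinear heat equations, \emph{Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire} 17 (2000), 583--616.
\bibitem{gl} Y.-J. L. Guo and W. Littman, Null boundary controllability for semilinear heat equations, \emph{Appl. Math. Optim.} 32 (1995), 281--316.
\bibitem{hor} L. H\"ormander, \emph{The Analysis of Linear Partial Differential Operators I}, Springer, 1983.
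\bibitem{jia} J. Jia, Boundary feedback control of unstable heat equation with space and time dependent coefficient, arXiv:math/0610253.
\bibitem{kan} Y. Kannai, Nonexistence for a boundary value problem arising in parabolic theory, \emph{Israel J. Math.} 71 (1990), 349--351.
\bibitem{kr} M. Krstic, Feedback linearization of hyperbolic PDEs with Volterra nonlinearities, arXiv:2604.27400.
\bibitem{lr} C. Laurent and L. Rosier, Exact controllability of semilinear heat equations in spaces of analytic functions, \emph{Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire} 37 (2020), 1047--1073.
\bibitem{liu} W. Liu, Boundary feedback stabilization of an unstable heat equation, \emph{SIAM J. Control Optim.} 42 (2003), 1033--1043.
\bibitem{mk} T. Meurer and A. Kugi, Tracking control for boundary controlled parabolic PDEs with varying parameters: combining backstepping and differential flatness, \emph{Automatica} 45 (2009), 1182--1194.
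\bibitem{sim} B. Simon, A new approach to inverse spectral theory, I. Fundamental formalism, \emph{Ann. of Math.} 150 (1999), 1029--1057.
\bibitem{sk} A. Smyshlyaev and M. Krstic, On control design for PDEs with space-dependent diffusivity or time-dependent reactivity, \emph{Automatica} 41 (2005), 1601--1608.
\bibitem{sur} R. Vazquez, J. Auriol, F. Bribiesca-Argomedo and M. Krstic, Backstepping for partial differential equations: a survey, arXiv:2410.15146.
\bibitem{vk} R. Vazquez and M. Krstic, Control of 1-D parabolic PDEs with Volterra nonlinearities, Parts I and II, \emph{Automatica} 44 (2008), 2778--2803.
\bibitem{vtc} R. Vazquez, E. Tr\'elat and J.-M. Coron, Control for fast and stable laminar-to-high-Reynolds-numbers transfer in a 2D Navier--Stokes channel flow, \emph{Discrete Contin. Dyn. Syst. Ser. B} 10 (2008), 925--956.
\end{thebibliography}
\end{document}
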